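# Multiplicative Schwarz-type Smoothers for Saddle Point Problems: Random and Fixed Orderings, with an Application to Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the multiplicative version of the Schwarz-type smoother of Simon and Zulehner for saddle point problems with semi-definite diagonal blocks. If the patches are drawn independently at random and the iterates are averaged, the undamped method has the smoothing rate $O(1/m)$ in mean square, where $m$ counts the work in sweeps. For distributed elliptic control with linear elements on uniformly refined meshes of a Lipschitz polytope, and for sufficiently large $m$, this gives a W-cycle with mean square contraction number $O(m^{-\alpha})$, uniformly in the mesh size and the regularization parameter. Here $\alpha$ is the index of elliptic regularity. Every fixed ordering also leads to a smoother if the corrections are damped by a small multiple of $m^{-1/3}$. For the lexicographic ordering on the unit square, the smoothing property fails for every damping factor in $(0,1]$ that is independent of $m$.

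## 1 Introduction

This paper is concerned with one-shot multigrid methods for the optimality (KKT) systems of elliptic control problems. Such methods treat the state, the control and the adjoint state together on each grid, so they need a smoother for an indefinite matrix.

Patch smoothers, which go back to Vanka [22], solve small saddle point problems on overlapping patches. Schöberl and Zulehner [15] analyzed an additive version. Simon and Zulehner [17] adapted it to optimal control, where the primal block is coercive only on the kernel of the constraint. They proved the smoothing rate $O(m^{-1/2})$ for $m$ steps, and with it level-independent W-cycle convergence, on convex polygons and for a fixed regularization parameter $\nu$. In their experiments the multiplicative version performed better, and they left its analysis open.

Later work has made the convergence theory robust in $\nu$. This was done in [14], in [20] for collective point smoothers, and in [21] under partial elliptic regularity. Brenner, Liu and Sung [3] improved the W-cycle rate from $O(m^{-1/2})$ to $O(1/m)$ on convex domains, using a smoother that contains an inner solver for a reaction-diffusion problem.

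Less is known about multiplicative methods. Takacs [19] treats Gauss-Seidel relaxation of the normal equations. Chen [6] treats multiplicative Schwarz methods that minimize an energy within the constraint set. Uzawa-type block smoothers are covered by [11]. None of these results applies to the multiplicative use of the local problems of [17].

Our aim is to settle this case. We keep the patches and the form of the local problems, and we update the residual after every local solve. The outcome depends on the order in which the patches are visited.

1. *Random order.* Let the patches be drawn independently and uniformly, with no damping. Then the smoothing property holds in mean square, and the average of the iterates has the rate $8/m$ (Theorem 1). This is an algebraic result. It needs a condition on the local matrices and an overlap of the patches, but no coercivity of the diagonal blocks.
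2. *Fixed order.* If each patch interacts with boundedly many others and the damping factor is a small multiple of $m^{-1/3}$, every ordering has the rate $O(m^{-1/3})$, or $O(m^{-2/3})$ after averaging (Theorem 2).
3. *Multigrid.* For the control problem of [17] on a Lipschitz polytope, with a $\nu$-dependent scaling of the local problems, the W-cycle with the averaged random smoother has mean square contraction number $O(m^{-\alpha})$ for large $m$, uniformly in the level and in $\nu$ (Theorem 6). On convex domains $\alpha=1$, so that the rate $m^{-1/2}$ of [17] becomes $1/m$.
4. *Limits.* For the lexicographic ordering on the unit square and any fixed damping factor in $(0,1]$, the best smoothing constant grows exponentially in $m$. Moreover, the rate $m^{-1/2}$ is sharp for the additive smoother (Theorem 7).

Several of the tools are borrowed. Randomized Schwarz methods for positive definite problems are studied in [9], and randomized primal-dual iterations in [4]. The contrast between cyclic and random orders has a parallel for multi-block ADMM [5, 18]. The gain from $m^{-1/2}$ to $1/m$ comes from averaging, as in stochastic approximation [12] and in the spirit of the semi-iterative smoothers of [7]. The $\nu$-dependent norms originate in [16], and the approximation property follows the pattern of [1, 14, 21]. The main new ingredient is the inequality of Lemma 2. It shows that the dissipation of the summed corrections exceeds the total energy of the individual ones.

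Section 2 introduces the smoothers and proves the algebraic estimates. Section 3 turns them into W-cycle estimates. Section 4 describes the control problem, for which the approximation and smoothing properties are verified in Sections 5 and 6. Section 7 treats the lexicographic ordering, and Section 8 contains concluding remarks.

## 2 The framework

Let $V_0\subset V_1\subset\cdots$ be finite element spaces of pairs $(x,p)$, and let $\mathcal B$ be a symmetric bilinear form that is nondegenerate on each $V_k$. A W-cycle on level $k\ge1$ consists of pre-smoothing, a coarse grid correction and, optionally, post-smoothing. The correction applies two cycles, started from zero, to the Galerkin residual equation on $V_{k-1}$. On level $0$ the equation is solved exactly.

The smoother acts on one level, so we omit $k$ in this section. The system matrix is the nonsingular matrix

$$
\mathcal K=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},\qquad A=A^T\ge0,\quad C=C^T\ge0. \tag{1}
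$$

We write $\|v\|_G^2=(Gv,v)$, with the Euclidean scalar product.

As in [15, 17], we are given prolongations $P_i,Q_i$, matrices $B_i$, and symmetric positive definite matrices $\hat A_i,\hat S_i$ for $i=1,\dots,N$. We assume that there are symmetric positive definite matrices $\hat A,\hat S$ with

$$
\sum_iP_iP_i^T=I,\quad Q_i^TB=B_iP_i^T,\quad P_i^T\hat A=\hat A_iP_i^T,\quad \sum_iQ_i\hat S_i^{-1}Q_i^T=\hat S^{-1}. \tag{2}
$$

In addition we require

$$
\hat A\ge A,\qquad P_i^TP_i\le\tfrac12I, \tag{3}
$$

$$
\Big\|\sum_iQ_ir_i\Big\|_C^2+\sum_i\|B_i^Tr_i\|^2_{\hat A_i^{-1}}\le\sum_i\|r_i\|^2_{\hat S_i}\quad\text{for all }r_1,\dots,r_N. \tag{4}
$$

For the usual weighting by the overlap depth, the second condition in (3) says that every primal unknown lies in at least two patches. For $C=0$, condition (4) reads $\hat S_i\ge B_i\hat A_i^{-1}B_i^T$.

Let $e=(x,p)$ be the current error and $(\rho,\chi)=-\mathcal Ke$ the residual. With $E_i=\operatorname{diag}(P_i,Q_i)$, the $i$-th local problem is

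$$
\hat{\mathcal K}_iz_i=E_i^T\begin{pmatrix}\rho\\ \chi\end{pmatrix},\qquad 
\hat{\mathcal K}_i=\begin{pmatrix}\hat A_i&B_i^T\\ B_i&B_i\hat A_i^{-1}B_i^T-\hat S_i\end{pmatrix}.
$$

By (2), its solution $z_i=z_i(e)=(s_i,r_i)$ is

$$
r_i=\hat S_i^{-1}Q_i^T(B\hat A^{-1}\rho-\chi),\qquad s_i=\hat A_i^{-1}(P_i^T\rho-B_i^Tr_i). \tag{5}
$$

The correction is $E_iz_i=-T_ie$, where $T_i=E_i\hat{\mathcal K}_i^{-1}E_i^T\mathcal K$. Put $T=\sum_iT_i$. Summation of (5) shows that $(\delta x,\delta p)=-Te$ satisfies

$$
\hat S\,\delta p=B\hat A^{-1}\rho-\chi,\qquad \hat A\,\delta x=\rho-B^T\delta p. \tag{6}
$$

Thus $T=\hat{\mathcal K}^{-1}\mathcal K$, where $\hat{\mathcal K}$ is built from $\hat A,B,\hat S$ in the same way as $\hat{\mathcal K}_i$. The additive smoother of [17] is $I-T$. Note also that

$$
\mathcal KT_i=T_i^T\mathcal K. \tag{7}
$$

We consider four multiplicative smoothers $\mathcal S$, described by their action on the error. Each needs at most $n=mN$ local solves.

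- **(R)** Draw $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,N\}$. Put $e_0=e$ and $e_{j+1}=(I-T_{i_j})e_j$. Then $\mathcal Se=e_n$.
- **(RA)** With the same iterates, $\mathcal Se=\frac1n\sum_{j<n}e_j$.
- **(F)** For any fixed numbering of the patches and $\omega>0$, put $\mathcal G=(I-\omega T_N)\cdots(I-\omega T_1)$. Then $\mathcal S=\mathcal G^m$.
- **(FA)** $\mathcal S=\frac1m\sum_{j<m}\mathcal G^j$.

The average in (RA) costs one extra vector, to which the correction of step $j$ is added with the weight $1-(j+1)/n$.

Let $\mathcal L=\operatorname{diag}(\hat A,\hat S)$. We use the norms

$$
\|e\|=\|e\|_{\mathcal L},\qquad |e|=\|\mathcal Ke\|_{\mathcal L^{-1}},\qquad \|(s,r)\|_i^2=\|s\|_{\hat A_i}^2+\|r\|_{\hat S_i}^2,
$$

and write $\langle\cdot,\cdot\rangle$ for the scalar product of $\|\cdot\|$. We seek the estimates

$$
\text{(a) }\ \mathbb E\|\mathcal Se\|^2\le c^2\|e\|^2,\qquad 
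\text{(b) }\ \mathbb E|\mathcal Se|^2\le\eta^2\|e\|^2,\qquad 
\text{(c) }\ \mathbb E|\mathcal Se|^2\le c^2|e|^2 \tag{8}
$$

for all $e$. Estimate (8b) is the smoothing property with rate $\eta=\eta(m)$. For (F) and (FA) the expectation can be omitted.

**Lemma 1.** *Assume (2)–(4). For arbitrary local vectors $z_i=(s_i,r_i)$,*

$$
\Big\|\sum_iE_iz_i\Big\|^2\le\sum_i\|z_i\|_i^2,\qquad \|E_iz_i\|^2\le\tfrac12\|s_i\|^2_{\hat A_i}+\|r_i\|^2_{\hat S_i}.
$$

*Moreover, $\hat S\ge C+B\hat A^{-1}B^T$, $|e|\le2\|e\|$, and $\varphi^{-1}|e|\le\|Te\|\le\varphi|e|$ with $\varphi=(1+\sqrt5)/2$.*

*Proof.* If $\sum_iF_iG_i^{-1}F_i^T=G^{-1}$ with positive definite $G_i$ and $G$, then Cauchy's inequality gives

$$
\Big\|\sum_iF_iv_i\Big\|_G^2\le\sum_i\|v_i\|^2_{G_i}.
$$

Equality holds for the decomposition $v_i=G_i^{-1}F_i^TGv$ of a vector $v$. By (2), this applies to $(F_i,G_i,G)=(P_i,\hat A_i^{\pm1},\hat A^{\pm1})$ and to $(Q_i,\hat S_i,\hat S)$. The first inequality follows.

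The matrix $P_i^T\hat AP_i=\hat A_iP_i^TP_i$ is symmetric, so its two factors commute. By (3) it is at most $\frac12\hat A_i$, which gives the second inequality.

Next, decompose $p=\sum_iQ_ir_i$ with $\sum_i\|r_i\|^2_{\hat S_i}=\|p\|^2_{\hat S}$. Then $B^Tp=\sum_iP_iB_i^Tr_i$, and (4) yields $\|p\|_C^2+\|B^Tp\|^2_{\hat A^{-1}}\le\|p\|^2_{\hat S}$.

Consequently all blocks of $\mathcal L^{-1/2}\mathcal K\mathcal L^{-1/2}$ have norm at most one, and $|e|\le2\|e\|$. Finally, a singular value decomposition of $\hat S^{-1/2}B\hat A^{-1/2}$ splits $\mathcal L^{-1/2}\hat{\mathcal K}\mathcal L^{-1/2}$ into blocks $\pm1$ and $\left(\begin{smallmatrix}1&b\\ b&b^2-1\end{smallmatrix}\right)$ with $0\le b\le1$. The latter have determinant $-1$ and trace $b^2$. Hence all eigenvalues have modulus in $[\varphi^{-1},\varphi]$. □

For the local solutions (5) belonging to $e$ we abbreviate

$$
\mathsf a=\|\rho\|^2_{\hat A^{-1}},\quad \mathsf s=\sum_i\|s_i\|^2_{\hat A_i},\quad \mathsf r=\sum_i\|r_i\|^2_{\hat S_i},\qquad D(e)=\frac{\mathsf a+\mathsf s}4+\frac{\mathsf r}8 .
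$$

**Lemma 2.** *Assume (2)–(4). Then, for all $e$,*

$$
2\langle Te,e\rangle-\sum_i\|T_ie\|^2\ge D(e), \tag{9}
$$

$$
|e|^2\le16D(e),\qquad \sum_i\|T_ie\|^2\le\sum_i\|z_i(e)\|_i^2\le8\min\{D(e),|e|^2\}. \tag{10}
$$

*Proof.* Put $\mathsf b=\sum_i\|B_i^Tr_i\|^2_{\hat A_i^{-1}}$ and $\mathsf c=\|\delta p\|_C^2$. Then $\mathsf b+\mathsf c\le\mathsf r$ by (4). From (2) and (5) we get

$$
\mathsf r=\|\delta p\|^2_{\hat S},\qquad \mathsf s=\mathsf a-2(\hat A^{-1}\rho,B^T\delta p)+\mathsf b,\qquad \mathsf b\le2\mathsf a+2\mathsf s,\qquad \mathsf s\le2\mathsf a+2\mathsf b.
$$

Together with (6), this gives

$$
(\delta p,\chi)=(\hat A^{-1}\rho,B^T\delta p)-\mathsf r=\tfrac12(\mathsf a+\mathsf b-\mathsf s)-\mathsf r.
$$

Using (6) and the relations $B^Tp=-\rho-Ax$ and $Bx=Cp-\chi$, we obtain

$$
\begin{aligned}
-\langle Te,e\rangle&=(\rho,x)-(\chi,p)+(\hat A^{-1}\rho,B^Tp)-(\delta p,Bx)\\
&=-\|x\|_A^2-\|p\|_C^2-\mathsf a-(\hat A^{-1}\rho,Ax)-(\delta p,Cp)+(\delta p,\chi).
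\end{aligned}
$$

Completing squares and using $A\le\hat A$, we find

$$
-\|x\|_A^2-(\hat A^{-1}\rho,Ax)\le\mathsf a/4,\qquad -\|p\|_C^2-(\delta p,Cp)\le\mathsf c/4.
$$

Therefore

$$
2\langle Te,e\rangle\ge\tfrac12\mathsf a+\mathsf s+2\mathsf r-\mathsf b-\tfrac12\mathsf c.
$$

By Lemma 1, $\sum_i\|T_ie\|^2\le\frac12\mathsf s+\mathsf r$. Since $\mathsf c\le\mathsf r-\mathsf b$, the left-hand side of (9) is at least

$$
\frac{\mathsf a+\mathsf s}2+\frac{\mathsf r-\mathsf b}2\ge\frac{\mathsf a+\mathsf s}4+\frac{\mathsf b}8+\frac{\mathsf r-\mathsf b}8=D(e).
$$

Lemma 1 also gives $\|B\hat A^{-1}\rho\|^2_{\hat S^{-1}}\le\mathsf a$. Hence (6) implies $|e|^2\le3\mathsf a+2\mathsf r\le16D(e)$ and $\mathsf r\le2|e|^2$. Finally, $\mathsf s+\mathsf r\le8D(e)$ and $\mathsf s+\mathsf r\le2\mathsf a+3\mathsf r\le8|e|^2$. □

**Theorem 1.** *Assume (2)–(4), and let $m\ge1$.*

1. *The smoother (RA) satisfies (8) with $c=12$ and $\eta=8/m$.*
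2. *The smoother (R) satisfies (8a) and (8b) with $c=1$ and $\eta=16\,m^{-\gamma/2}$, where $\gamma>0$ is an absolute constant.*

*Proof.* By (9), one step from a given vector $v$ satisfies

$$
\mathbb E\|(I-T_{i_j})v\|^2\le\|v\|^2-D(v)/N. \tag{11}
$$

Summation and (10) give

$$
\mathbb E\|e_j\|^2\le\|e\|^2,\qquad \sum_{j\ge0}\mathbb ED(e_j)\le N\|e\|^2,\qquad \sum_{j\ge0}\mathbb E|e_j|^2\le16N\|e\|^2. \tag{12}
$$

By convexity, (8a) holds for both smoothers.

*Estimate (8b) for (RA).* Let $\bar e$ be the average. Then

$$
mT\bar e=e-e_n+Y,\qquad Y=\sum_{j<n}(T/N-T_{i_j})e_j .
$$

The terms of $Y$ are martingale differences. By (10) and (12),

$$
\mathbb E\|Y\|^2\le\frac1N\sum_{j<n}\mathbb E\sum_i\|T_ie_j\|^2\le8\|e\|^2.
$$

Lemma 1 now yields $(\mathbb E|\bar e|^2)^{1/2}\le\varphi(2+\sqrt8)\|e\|/m\le8\|e\|/m$.

*Estimate (8c) for (RA).* Put

$$
v_l=\mathbb Ee_l=(I-T/N)^le,\qquad \zeta_l=(T/N-T_{i_l})v_l,\qquad \pi_l=\mathbb E\|\zeta_l\|^2.
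$$

By (11) and convexity, $I-T/N$ is nonexpansive in $\|\cdot\|$. Its transpose is then nonexpansive in $\|\cdot\|_{\mathcal L^{-1}}$, so (7) shows that $|v_l|$ is nonincreasing. By (10),

$$
\pi_l\le\frac8N\min\{D(v_l),|v_l|^2\}. \tag{13}
$$

Let $\Phi_{j,l}=(I-T_{i_{j-1}})\cdots(I-T_{i_{l+1}})$. Induction gives $e_j=v_j+\sum_{l<j}\Phi_{j,l}\zeta_l$. The vector $\zeta_l$ has mean zero and depends only on $i_l$. Neither $\Phi_{j,l}$ nor the later terms of the sum depend on $i_l$. Hence all cross terms vanish in expectation, and

$$
\mathbb E|e_j|^2=|v_j|^2+\sum_{l<j}\mathbb E|\Phi_{j,l}\zeta_l|^2. \tag{14}
$$

Sum over $j<n$ and apply (12) with the starting vector $\zeta_l$. This gives

$$
\sum_{j<n}\mathbb E|e_j|^2\le n|e|^2+16N\sum_{l<n}\pi_l\le129\,n|e|^2.
$$

Convexity proves (8c) with $c=12$.

*Estimate (8b) for (R).* Let $\|e\|=1$. By (11) and (13),

$$
\|v_l\|^2-\|v_{l+1}\|^2\ge\pi_l+D(v_l)/N\ge\tfrac98\pi_l,
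$$

so $\sum_l\pi_l\le8/9$. The monotonicity of $|v_l|$ and (12) give $|v_l|^2\le16N/(l+1)$. Hence $\pi_l\le128/(l+1)$.

Let $f_j=\sup_{\|e\|=1}\mathbb E|e_j|^2$. Fix $a\in(0,\frac12)$ with $512\sqrt a=1/30$, and then $\gamma\in(0,\frac12]$ with $a^{-\gamma}\le81/80$. We show by induction that

$$
f_j\le240\,\xi_j,\qquad \xi_j=\big(N/(j+1)\big)^\gamma.
$$

For $j+1\le N$ this follows from $f_j\le4$. Otherwise (14) and the induction hypothesis give

$$
\mathbb E|e_j|^2\le16\,\xi_j+240\sum_{l<j}\pi_l\Big(\frac N{j-l}\Big)^\gamma .
$$

The terms with $j-l\ge a(j+1)$ contribute at most $\frac89a^{-\gamma}\xi_j\le\frac9{10}\xi_j$ to the sum. For the other terms $\pi_l\le256/(j+1)$, so they contribute at most $256\,a^{1-\gamma}\xi_j/(1-\gamma)\le\xi_j/30$. Since $16+240(\frac9{10}+\frac1{30})=240$, the induction is complete. Take $j=mN$. □

The constants do not depend on $N$. This allows a parallel variant. Group the patches into classes such that $P_i^TP_j=0$ for distinct members of a class, and merge each class into one patch with block diagonal local matrices. Conditions (2)–(4) persist, so it suffices to draw the classes at random.

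We say that patch $i$ interacts with patch $j$ if $E_i^T\mathcal KE_j\ne0$.

**Theorem 2.** *Assume (2)–(4), and let each patch interact with at most $n_0\ge1$ patches. Put $\Gamma=\sqrt{32n_0}$ and let $0<\omega\le m^{-1/3}/(24\Gamma)$. Then, for every ordering, (8) holds with $c=\sqrt2$ and*

$$
\eta=14(\omega m)^{-1/2}\ \text{ for (F)},\qquad \eta=10(\omega m)^{-1}\ \text{ for (FA)}.
$$

*Proof.* The local solutions computed during one sweep satisfy

$$
\tilde z_i=z_i(e)+\omega\sum_{j<i}z_i(E_j\tilde z_j).
$$

Equip tuples with the norm $\|z\|_*^2=\sum_i\|z_i\|_i^2$, and let $z=(z_i(e))_i$. By (10) and Lemma 1, $\sum_i\|z_i(v)\|_i^2\le32\|v\|^2$ for every $v$. Each sum over $j$ has at most $n_0$ nonzero terms. Hence $\|\tilde z-z\|_*\le\omega\Gamma\|\tilde z\|_*$, and so $\|\tilde z-z\|_*\le2\omega\Gamma\|z\|_*$. Lemma 1 gives

$$
\|\mathcal Ge-e+\omega Te\|\le2\omega^2\Gamma\|z\|_*,\qquad \|\mathcal Ge-e\|\le2\omega\|z\|_*. \tag{15}
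$$

By (9), (10) and $\omega\le1/128$,

$$
\begin{aligned}
\|\mathcal Ge\|^2&\le\|e\|^2-\omega D(e)+4\omega^2\Gamma\sqrt{8D(e)}\,\|e\|+32\omega^2D(e)\\
&\le(1+128\Gamma^2\omega^3)\|e\|^2-\tfrac12\omega D(e).
\end{aligned} \tag{16}
$$

The bound on $\omega$ implies $(1+128\Gamma^2\omega^3)^m\le2$. Thus $\|\mathcal G^je\|^2\le2\|e\|^2$ for $j\le m$. The same estimate holds for the reversed sweep $\mathcal G'$, and $\mathcal K\mathcal G=(\mathcal G')^T\mathcal K$ by (7). Therefore $|\mathcal G^je|^2\le2|e|^2$ for $j\le m$. This proves (8a) and (8c).

Summation of (16) gives $\omega\sum_{j<m}D(\mathcal G^je)\le6\|e\|^2$. Hence

$$
|\mathcal G^me|^2\le2\min_{j<m}|\mathcal G^je|^2\le\frac{192}{\omega m}\|e\|^2,
$$

which is (8b) for (F).

Finally, (15), (10) and Lemma 1 give, for every $v$,

$$
\|(\mathcal G-I)v\|\ge\omega\big(\tfrac12-2\sqrt8\,\omega\Gamma\big)|v|\ge\tfrac14\omega|v|.
$$

For the average $v$ in (FA) we have $(\mathcal G-I)v=(\mathcal G^me-e)/m$. Thus $|v|\le4(1+\sqrt2)\|e\|/(\omega m)$. □

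## 3 Multigrid convergence analysis

The classical argument of Hackbusch [10] carries over to mean square norms. We write $\lesssim$ and $\sim$ for inequalities and equivalences with constants independent of $k$ and $m$, and later also of $\nu$.

Let $\Pi_k:V_k\to V_{k-1}$ be the Galerkin projection for $\mathcal B$. Suppose that each $V_k$ carries a Hilbert scale

$$
|||e|||_{s,k}=|||\Theta_k^{s/2}e|||_{0,k},\qquad 0\le s\le2,
$$

where $\Theta_k$ is self-adjoint and positive definite. We need three properties.

- **(A1)** $|||e|||_{0,k}\sim\|e\|$ and $|||e|||_{2,k}\sim|e|$, with the norms of Section 2 on level $k$.
- **(A2)** $|||\Pi_ke|||_{1,k}\lesssim|||e|||_{1,k}$, and $|||\cdot|||_{s,k}\sim|||\cdot|||_{s,k-1}$ on $V_{k-1}$ for $0\le s\le1$.
- **(A3)** For some $\alpha\in(0,1]$, the approximation property $|||(I-\Pi_k)e|||_{1-\alpha,k}\lesssim|||e|||_{1+\alpha,k}$ holds.

We consider two settings:

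- **(i)** pre-smoothing only, with $s=1-\alpha$;
- **(ii)** pre- and post-smoothing, with $s=1$.

All calls of a random smoother use independent draws.

**Theorem 3.** *Assume (A1)–(A3), and let (8) hold with $c$ and $\eta$ independent of $k$. There are $\eta_*,C_*>0$, depending only on $c$, $\alpha$ and the constants in (A1)–(A3), such that the following holds for $\eta\le\eta_*$. In both settings the error propagation operator $\mathcal E_k$ of the W-cycle satisfies*

$$
\big(\mathbb E|||\mathcal E_ke|||^2_{s,k}\big)^{1/2}\le C_*\eta^\alpha|||e|||_{s,k},\qquad C_*\eta^\alpha\le\tfrac12 .
$$

*In setting (i) with $\alpha=1$, estimate (8c) is not needed.*

*Proof.* For a random linear map $X$, let $[X]_{s\to s'}$ be the supremum of $(\mathbb E|||Xe|||^2_{s',k})^{1/2}$ over $|||e|||_{s,k}=1$. This is an operator norm between Hilbert scales, and it is submultiplicative for independent factors.

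By (A1) and interpolation, (8) gives $[\mathcal S]_{0\to s'}\lesssim\eta^{s'/2}$ and $[\mathcal S]_{s'\to s'}\lesssim1$. Interpolating once more, we get

$$
[\mathcal S]_{s\to s'}\lesssim\eta^{(s'-s)/2},\qquad 0\le s\le s'\le2 .
$$

For $s=0$ this does not use (8c).

Let $\mathcal S'$ be the post-smoother, or the identity in setting (i). With independent copies $\mathcal E'_{k-1},\mathcal E''_{k-1}$ of the coarse cycle,

$$
\mathcal E_k=\mathcal S'(I-\Pi_k)\mathcal S+\mathcal S'\mathcal E'_{k-1}\mathcal E''_{k-1}\Pi_k\mathcal S .
$$

By (A3), the first term has norm

$$
\lesssim[\mathcal S']_{1-\alpha\to s}\,[\mathcal S]_{s\to1+\alpha}\lesssim\eta^\alpha.
$$

For $\eta\le1$ we also have $[\Pi_k\mathcal S]_{s\to s}\lesssim1$. In setting (ii) this follows from (A2), and in setting (i) from $\Pi_k\mathcal S=\mathcal S-(I-\Pi_k)\mathcal S$.

Hence, by (A2), the numbers $\varrho_k=[\mathcal E_k]_{s\to s}$ satisfy $\varrho_0=0$ and $\varrho_k\le C_1\eta^\alpha+C_2\varrho_{k-1}^2$. If $4C_1C_2\eta^\alpha\le1$, induction gives $\varrho_k\le2C_1\eta^\alpha$. □

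The mean square bound implies almost sure linear convergence. Indeed, let $e^{(j)}$ be the error after $j$ cycles and let $q>C_*\eta^\alpha$. Then $\sum_jq^{-2j}|||e^{(j)}|||^2_{s,k}$ has finite expectation.

## 4 Application to an optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, and let $\nu>0$ and $y_d\in L^2(\Omega)$. The model problem of [17] is to minimize

$$
\tfrac12\|y-y_d\|^2_{L^2}+\tfrac\nu2\|u\|^2_{L^2}\quad\text{subject to}\quad -\Delta y+y=u\ \text{ in }\Omega,\quad \partial_ny=0\ \text{ on }\partial\Omega .
$$

We fix $\alpha\in(0,1]$ such that the solution of $(v,q)_{H^1}=f(q)$, $q\in H^1(\Omega)$, satisfies

$$
\|v\|_{H^{1+\alpha}}\lesssim\|f\|_{(H^{1-\alpha})'} . \tag{17}
$$

Every $\alpha<1/2$ is admissible on a Lipschitz domain [13], and $\alpha=1$ is admissible on a convex one [8].

Let $\mathcal T_k$ be nested, shape regular and quasi-uniform simplicial meshes obtained by uniform refinement, with $h_k=2^{-k}h_0$. Let $W_k$ be the space of continuous piecewise linear functions on $\mathcal T_k$. We discretize $y$, $u$ and the adjoint state $p$ in $W_k$, so that $V_k=W_k^3$ and $x=(y,u)$. The form of the optimality system is

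$$
\mathcal B((y,u,p),(q_1,q_2,q_3))=(y,q_1)_{L^2}+(p,q_1)_{H^1}+(\nu u-p,q_2)_{L^2}+(y,q_3)_{H^1}-(u,q_3)_{L^2}.
$$

Let $M$ and $K$ be the Gram matrices of the nodal basis in $L^2$ and $H^1$. Then (1) holds with

$$
A=\begin{pmatrix}M&0\\0&\nu M\end{pmatrix},\qquad B=\begin{pmatrix}K&-M\end{pmatrix},\qquad C=0 .
$$

Put $\varepsilon=\sqrt\nu$ and $t=t_k=1+\varepsilon h_k^{-2}$. Define $\mathbf A:W_k\to W_k$ by $(\mathbf Av,q)_{L^2}=(v,q)_{H^1}$, and let $G=I+\varepsilon\mathbf A$. We represent $e=(y,u,p)$ by a complex function $z$ and a real function $w$:

$$
z=y+\mathrm i\,p/\varepsilon,\qquad w=\varepsilon u-p/\varepsilon .
$$

The $L^2$ representatives of the three components of $\mathcal Ke$ are then

$$
\operatorname{Im}(\varepsilon\mathbf A+\mathrm i)z,\qquad \varepsilon w,\qquad \varepsilon^{-1}\big(\operatorname{Re}(\varepsilon\mathbf A+\mathrm i)z-w\big). \tag{18}
$$

In particular $\mathcal K$ is nonsingular. We use the Hilbert scale

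$$
|||e|||^2_{s,k}=t^{1-s}\|G^{s/2}z\|^2_{L^2}+\|w\|^2_{L^2}. \tag{19}
$$

For $s=1$ this is the level-independent energy norm $\|z\|_G^2+\|w\|_{L^2}^2$, where $\|z\|_G^2=\|z\|^2_{L^2}+\varepsilon\|z\|^2_{H^1}$.

## 5 Approximation property

Write $h=h_k$, and let $\mathsf Q_k$ be the $L^2$ projection onto $W_k$. On quasi-uniform meshes $\mathsf Q_k$ is bounded in $H^1$, and $\|v-\mathsf Q_kv\|_{L^2}\lesssim h\|v\|_{H^1}$; see [2]. The spaces $W_k$ are complexified where necessary.

**Lemma 3.** *For all $z\in W_k$,*

$$
\inf_{q\in W_{k-1}}\|z-q\|_G\lesssim t^{-\alpha/2}\|G^{(1+\alpha)/2}z\|_{L^2}.
$$

*Proof.* If $\varepsilon\le h^2$, then $t\le2$. Since $G\ge I$, the choice $q=0$ suffices.

Let $\varepsilon>h^2$, so that $t\sim\varepsilon h^{-2}$. Interpolation between the $L^2$ and $H^1$ bounds for $\mathsf Q_k$ gives $\|\mathbf A^{(1-\alpha)/2}\mathsf Q_kv\|_{L^2}\lesssim\|v\|_{H^{1-\alpha}}$. By duality,

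$$
\|\mathbf Az\|_{(H^{1-\alpha})'}\lesssim\|\mathbf A^{(1+\alpha)/2}z\|_{L^2}.
$$

Let $\tilde z$ solve the Neumann problem with right-hand side $\mathbf Az$. Then $z$ is the $H^1$ projection of $\tilde z$ onto $W_k$. If $z'$ is the $H^1$ projection of $\tilde z$ onto $W_{k-1}$, then (17) yields

$$
\|z-z'\|_{H^1}\le\|\tilde z-z'\|_{H^1}\lesssim h^\alpha\|\mathbf A^{(1+\alpha)/2}z\|_{L^2}.
$$

Take $q=\mathsf Q_{k-1}z$, so that $z-q=(I-\mathsf Q_{k-1})(z-z')$. Then

$$
\|z-q\|_G^2\lesssim(h^2+\varepsilon)\|z-z'\|^2_{H^1}\lesssim(h^2/\varepsilon)^\alpha\|(\varepsilon\mathbf A)^{(1+\alpha)/2}z\|^2_{L^2}.
$$

The claim follows from $\varepsilon\mathbf A\le G$. □

**Theorem 4.** *The norms (19) satisfy (A2) and (A3), with constants independent of $k$ and $\nu$.*

*Proof.* Let $(z_c,w_c)$ represent $\Pi_ke$. By (18), $w_c=\mathsf Q_{k-1}w$. The term $w-w_c$ therefore drops out of the third Galerkin equation. Hence $z_c$ is the Galerkin projection of $z$ for the complex bilinear form

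$$
a(v,q)=\int_\Omega\varepsilon\nabla v\cdot\nabla q+(\varepsilon+\mathrm i)vq\,dx .
$$

We have $|a(v,\bar v)|\ge\|v\|_G^2/\sqrt2$ and $|a(v,q)|\le\|v\|_G\|q\|_G$. So $\Pi_k$ is bounded in the energy norm. By Céa's lemma and Lemma 3, the difference $v=z-z_c$ satisfies

$$
\|v\|_G\lesssim t^{-\alpha/2}\|G^{(1+\alpha)/2}z\|_{L^2}.
$$

Put $\phi=(\varepsilon\mathbf A+\mathrm i)^{-1}G^{1-\alpha}\bar v$. Then $\|G^{(1+\alpha)/2}\phi\|_{L^2}\le\sqrt2\,\|G^{(1-\alpha)/2}v\|_{L^2}$. Galerkin orthogonality and Lemma 3 give

$$
\|G^{(1-\alpha)/2}v\|^2_{L^2}=a(v,\phi)\lesssim t^{-\alpha/2}\|v\|_G\,\|G^{(1-\alpha)/2}v\|_{L^2}.
$$

Thus

$$
t^{\alpha/2}\|G^{(1-\alpha)/2}v\|_{L^2}\lesssim t^{-\alpha/2}\|G^{(1+\alpha)/2}z\|_{L^2}.
$$

Together with $\|w-w_c\|_{L^2}\le\|w\|_{L^2}$, this is (A3).

Finally, $t_k\sim t_{k-1}$. Hence the embedding $V_{k-1}\to V_k$ and the componentwise projection $\mathsf Q_{k-1}:V_k\to V_{k-1}$ are uniformly bounded for $s=0$ and $s=1$. Interpolation gives the norm equivalence in (A2). □

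## 6 Smoothing property

We use the patches of [17]. Patch $i$ contains the value of $p$ at node $i$ and the values of $y$ and $u$ at node $i$ and its neighbors. Let $Q_i$ and $\hat P_i$ be the corresponding coordinate embeddings. The diagonal matrix $\mathcal D=\sum_i\hat P_i\hat P_i^T$ contains the overlap depths, which are at least $d+1$ and uniformly bounded.

Fix $0<\sigma\le2/(d+2)$ and $0<\tau\le1$, and put

$$
\hat A=\frac1\sigma\begin{pmatrix}\operatorname{diag}(M+\sqrt\nu K)&0\\0&\nu\operatorname{diag}M\end{pmatrix}, \tag{20}
$$

$$
P_i=\mathcal D^{-1/2}\hat P_i,\quad \hat A_i=\hat P_i^T\hat A\hat P_i,\quad B_i=Q_i^TB\mathcal D^{1/2}\hat P_i,\quad \hat S_i=\frac1\tau B_i\hat A_i^{-1}B_i^T. \tag{21}
$$

The formulas (21) are those of [17]. There the state block of $\hat A$ is $\sigma^{-1}\operatorname{diag}K$; the scaling (20) provides the robustness in $\nu$. The choice $\tau=1$ is allowed.

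**Lemma 4.** *The matrices (20), (21) satisfy (2)–(4), with $n_0\lesssim1$. Property (A1) holds with constants independent of $k$ and $\nu$.*

*Proof.* The matrices $\hat A$ and $\mathcal D$ are diagonal, and row $i$ of $B$ is supported in patch $i$. This gives (2). The element mass matrices satisfy $M_T\le\frac{d+2}2\operatorname{diag}M_T$, so $\hat A\ge A$. Also $P_i^TP_i\le I/(d+1)$, and (4) follows from $\tau\le1$. Two patches interact only if their nodes are joined by a path of at most three edges, so $n_0\lesssim1$.

The diagonal entries of the two blocks of $\hat A$ are $\sim h^dt$ and $\sim h^d\nu$. Since $|K_{ij}|\lesssim K_{ii}\sim h^{d-2}$ and $|M_{ij}|\lesssim M_{ii}\sim h^d$, we obtain

$$
\hat S_i\sim h^d\Big(\frac{h^{-4}}t+\frac1\nu\Big)=\frac{h^d}\nu\Big(\frac{(t-1)^2}t+1\Big)\sim\frac{h^dt}\nu .
$$

As $t\ge1$, it follows that

$$
\|e\|^2\sim t\|y\|^2_{L^2}+\nu\|u\|^2_{L^2}+\frac t\nu\|p\|^2_{L^2}\sim t\|z\|^2_{L^2}+\|w\|^2_{L^2}.
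$$

In the same way (18) gives

$$
|e|^2\sim t^{-1}\|(\varepsilon\mathbf A+\mathrm i)z\|^2_{L^2}+\|w\|^2_{L^2}\sim t^{-1}\|Gz\|^2_{L^2}+\|w\|^2_{L^2}. \qquad\square
$$

For (F) and (FA) we now take $\omega=m^{-1/3}/(24\Gamma)$, where $\Gamma$ is formed with a level-independent bound $n_0$. Theorems 1 and 2 and Lemma 4 give the smoothing property.

**Theorem 5.** *For all $k$, $\nu>0$ and $m\ge1$,*

$$
\big(\mathbb E|||\mathcal Se|||^2_{2,k}\big)^{1/2}\lesssim m^{-\lambda}|||e|||_{0,k},
$$

*where $\lambda=1$ for (RA), $\lambda=2/3$ for (FA), $\lambda=1/3$ for (F), and $\lambda=\gamma/2$ for (R). For (F) and (FA) the ordering is arbitrary.*

For $d=2$ and fixed $\nu$, the norms $\|\cdot\|$ and $|\cdot|$ are equivalent, after a common scaling, to the two mesh-dependent norms of [17]. This is also true for the matrix $\hat A$ used there, to which Theorems 1 and 2 apply as well. So Theorem 5 is the direct counterpart of [17, Theorem 3].

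Combining Theorems 1–4 with Lemma 4, we arrive at the main result.

**Theorem 6.** *Consider the problem of Section 4 with the local problems (20), (21). There are $m_*$ and $C_*$, depending only on $\Omega$, the mesh family, $\alpha$, $\sigma$ and $\tau$, such that the following holds for all $m\ge m_*$, all $k$ and all $\nu>0$. The W-cycle with the undamped smoother (RA) satisfies*

$$
\big(\mathbb E|||\mathcal E_ke|||^2_{s,k}\big)^{1/2}\le C_*m^{-\alpha}|||e|||_{s,k}\le\tfrac12|||e|||_{s,k},
$$

*both with pre-smoothing only for $s=1-\alpha$, and with pre- and post-smoothing in the energy norm, $s=1$.*

*For (FA) and (F) the same holds deterministically and for every ordering, with $m^{-\alpha}$ replaced by $m^{-2\alpha/3}$ and $m^{-\alpha/3}$, respectively. If $\alpha=1$, it also holds for (R), with pre-smoothing only, $s=0$ and the rate $m^{-\gamma/2}$.*

One cycle requires $O(m\dim V_k)$ operations.

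## 7 The lexicographic ordering

We now show that a fixed ordering with fixed damping can fail. Let $\Omega=(0,1)^2$, and let $\mathcal T_0$ consist of the two triangles separated by the diagonal from $(0,0)$ to $(1,1)$. This is the geometry of the experiments in [17]. The nodes are visited row by row, from left to right and from bottom to top. Let $\eta_k(m)=\sup_{e\ne0}|\mathcal Se|/\|e\|$ on level $k$.

**Theorem 7.** *Fix $\nu>0$, $\sigma\in(0,\frac12]$ and $\tau,\omega\in(0,1]$. Let $\hat A$ be given by (20), or have the state block $\sigma^{-1}\operatorname{diag}K$ of [17]. There are $c_0>0$ and $\mu_0>1$ such that, for all $m\ge1$,*

$$
\liminf_{k\to\infty}\eta_k(m)\ge
\begin{cases}
c_0\,\mu_0^m&\text{for (F)},\\
c_0(\mu_0^m-1)/m&\text{for (FA)},\\
c_0\,m^{-1/2}&\text{for the additive smoother }\mathcal S=(I-T)^m.
\end{cases}
$$

*Proof.* *Step 1: the limit on the lattice.* Rescale the unknowns so that $\mathcal L=I$. At interior nodes the overlap depth is $7$, and $K$ tends to the five-point stencil $\Delta$, with center $4$ and neighbors $-1$. The squares of its entries sum to $20$. As $h\to0$, the scaled state block of $A$ and the scaled control block of $B$ tend to zero. The scaled state block of $B$ tends to $\beta\Delta$, where $\beta^2=\tau/140$.

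In the limit the control decouples, and we set it to zero. Write $B=\beta\Delta$ on $\mathbb Z^2$, with columns $b_i$. Let $W_i$ be multiplication by $1/7$ on $i+\mathcal N$ and by zero elsewhere, where

$$
\mathcal N=\{0,\pm(1,0),\pm(0,1),\pm(1,1)\}.
$$

By (5), the step at node $i$ becomes

$$
\xi_i=\omega\,b_i^T(y-Bp),\qquad y\leftarrow y-\omega W_iBp-b_i\xi_i,\qquad p_i\leftarrow p_i+\xi_i . \tag{22}
$$

We check that the boundary does not affect this limit. Interacting patches satisfy $|i-j|_\infty\le3$. For such pairs, $j$ precedes $i$ exactly if $\psi(j)<\psi(i)$, where $\psi(i)=i_1+4i_2$. In particular, (22) defines a sweep on the lattice for data that vanish where $\psi$ is sufficiently negative.

Along a chain of dependent local solves, $\psi$ increases by at least $1$ at each link within a sweep. It decreases by at most $15$ when the chain passes to a later sweep. Fix $m$, a finitely supported error and a finite set of nodes, placed around the center of $\Omega$. All chains from the support to this set have bounded length, and so they avoid the boundary for large $k$.

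The residual on the finite set therefore converges to its lattice counterpart. The same is true for the additive smoother. Hence $\liminf_k\eta_k(m)$ is at least the $\ell^2$ norm of $\mathcal K\mathcal S$ on the lattice.

*Step 2: the symbol.* Write $\prec$ for the ordering. For $a\in\mathcal N$, let $3+\kappa(a)$ be the number of points of $\mathcal N$ that precede $a$. Then $\kappa$ is odd, with $\kappa(1,0)=1$ and $\kappa(0,1)=2$.

Let $(y,p)$ be the error before the sweep and $\delta y$ the total change of $y$. Inserting the earlier updates in (22) gives

$$
\begin{aligned}
\frac{\xi_i}\omega&=b_i^T(y-Bp)-2\sum_{l\prec i}b_i^Tb_l\,\xi_l-\omega\sum_{j\prec i}b_i^TW_jBp-\omega\sum_{l\prec j\prec i}b_i^TW_jb_l\,\xi_l,\\
\delta y&=-\omega Bp-B\xi-\omega\sum_{l\prec j}W_jb_l\,\xi_l .
\end{aligned}
$$

All terms are convolutions. Counting the admissible indices $j$, we obtain in Fourier variables

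$$
(\omega^{-1}+\ell)\,\xi=by-fbp,\qquad \delta y=-\omega bp-f\xi,
$$

where

$$
b(\theta)=\beta(4-2\cos\theta_1-2\cos\theta_2),\qquad f(\theta)=b(\theta)+\frac{\omega\beta}7\sum_a\Delta(a)(3+\kappa(a))e^{-\mathrm ia\cdot\theta},
$$

$$
\ell(\theta)=\beta^2\sum_{a'\prec a}\Delta(a)\Delta(a')\Big(2+\frac\omega7\big(\kappa(a)-\kappa(a')-1\big)\Big)e^{-\mathrm i(a-a')\cdot\theta}.
$$

The moduli of the coefficients of $\ell$ sum to at most $22\cdot\frac{17}7\beta^2<\frac12$. So the recursion for $\xi$ is solved by a convergent Neumann series, with symbol $Z=(\omega^{-1}+\ell)^{-1}$. The sweep has the symbol

$$
I-b\begin{pmatrix}fZ&\omega-f^2Z\\-Z&fZ\end{pmatrix},
$$

whose eigenvalues are

$$
\mu_\pm=1-b\Big(fZ\pm\mathrm i\sqrt{\omega Z-f^2Z^2}\Big). \tag{23}
$$

*Step 3: low frequencies.* Let $\theta=(0,\vartheta)$. In the given order, the five points of the stencil have

$$
\kappa=-2,-1,0,1,2,\qquad \Delta=-1,-1,4,-1,-1.
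$$

Group the ten pairs $a'\prec a$ by the second component $0,1,2$ of $a-a'$. The sums of $\Delta(a)\Delta(a')$ over these groups are $-7,-4,1$. The sums of $\Delta(a)\Delta(a')(\kappa(a)-\kappa(a')-1)$ are $1,-4,3$. Hence

$$
\ell=-20\beta^2+\mathrm i\,\ell_1\vartheta+O(\vartheta^2),\qquad \ell_1=\beta^2\Big(4-\frac{2\omega}7\Big)>0 .
$$

With $Z_0=(\omega^{-1}-20\beta^2)^{-1}>0$, this gives $Z=Z_0(1-\mathrm iZ_0\ell_1\vartheta)+O(\vartheta^2)$.

Since $\kappa$ is odd, $\operatorname{Re}f=O(\vartheta^2)$ and $\operatorname{Im}f=O(\vartheta)$. Thus both $\operatorname{Re}(fZ)$ and $f^2Z^2$ are $O(\vartheta^2)$. Inserting $b=\beta\vartheta^2+O(\vartheta^4)$ in (23), we find

$$
\operatorname{Re}\mu_-=1+\tfrac12\beta\sqrt\omega\,Z_0^{3/2}\ell_1\vartheta^3+O(\vartheta^4).
$$

Fix a small $\vartheta>0$ for which $\mu_0=|\mu_-|>1$. The symbol of $\mathcal K$ is $b$ times an orthogonal matrix. So the norm of $\mathcal K\mathcal S$ is at least $b\mu_0^m$ for (F), and at least $b(\mu_0^m-1)/(m|\mu_--1|)$ for (FA).

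For the additive smoother, (6) shows that $T$ has the symbol $\left(\begin{smallmatrix}b^2&b-b^3\\-b&b^2\end{smallmatrix}\right)$. The eigenvalues of the symbol of $I-T$ then have modulus $(1-b^2)^{1/2}$. Choosing $\theta$ with $b=\beta/\sqrt m$ gives the lower bound $\beta(1-\beta^2)^{1/2}m^{-1/2}$. □

The instability found here concerns low frequencies and is weak. It is compatible with the good rates observed in [17] for up to $15+15$ sweeps, but it excludes a bound $\eta(m)\to0$.

## 8 Concluding remarks

Theorems 1 and 2 use no property of the control problem. They apply to any saddle point matrix whose local problems satisfy (2)–(4), with bounded interaction in the case of Theorem 2. The particular problem enters the W-cycle estimate only through (A1)–(A3).

Independent sampling helps because the expected correction is exactly $1/N$ times the additive one, and (9) shows that its dissipation pays for the variance. A fixed ordering introduces a bias that is linear in the residual, while the guaranteed dissipation is quadratic. Theorem 2 controls this bias by damping, and Theorem 7 shows that it can prevail at low frequencies.

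Our multigrid results concern the W-cycle with sufficiently many smoothing steps, and those for the undamped smoothers hold in mean square. We have not treated random permutations, and we do not claim that the exponents for (R), (F) and (FA) are optimal.
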